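# Critical Weight Decay of Kernel TD in RKHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much weight decay the kernel temporal-difference (TD) critic of Zou et al. (2025) needs in order to converge. Trained on a terminated trajectory, it needs none. Trained on $n$ independent one-step transitions, as proposed, it can diverge even when the data are on-policy and stationary. For Sobolev kernels of smoothness $m$ in dimension $d$, with ridge parameter $\lambda$, we prove three results. (i) The critic is stable with probability tending to one as soon as $n\lambda^{d/2m}\to\infty$, with no logarithmic factor. (ii) If $m>(d+1)/2$ and the transition density is bounded below, this condition is necessary at every positive discount factor. (iii) For the cubic spline kernel and any discount factor in $[3/4,1)$, the critic without weight decay diverges with probability tending to one on a chain of independent uniform states. The instability is caused by overfitting, fed back through short cycles in the data.

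## 1 Introduction

Divergence of TD learning is usually attributed to distribution shift, since linear TD is stable under stationary on-policy sampling (Tsitsiklis & Van Roy, 1997). That theorem concerns the population update. A critic that makes many passes over one batch follows an empirical update, which in an infinite-dimensional space can behave differently.

Zou et al. (2025) propose such a critic in a reproducing kernel Hilbert space (RKHS). It replaces rollouts by independent one-step transitions and is regularized by weight decay. Its convergence depends on the spectrum of a non-symmetric random matrix $\mathbf K-\gamma\mathbf C$. For Sobolev kernels they analyze a ridge of order $n^{-m/(2m+d)}$, chosen for statistical reasons. This leaves a basic question: does the iteration need weight decay in order to converge, and if so, how much?

We determine the critical amount by viewing TD as kernel ridge regression applied to its own predictions. Our contributions are:

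- **A stability criterion for every kernel.** When the mean feedback is contractive, the probability of divergence is bounded by a sum of regression variances (Theorem 5).
- **A necessary and sufficient condition.** For Sobolev kernels smoother than the Laplace kernel, the threshold is $\lambda\gg n^{-2m/d}$, whatever the discount factor. Above it we also bound the estimation error (Theorems 6 and 7).
- **Divergence without distribution shift.** We give a stationary, memoryless example in which the probability of divergence tends to one (Theorem 9).

## 2 Related Studies

Duan et al. (2024) obtain optimal rates for kernel least-squares TD with a ridge at the statistical scale. Smaller ridges can be handled by comparing empirical and population norms, as in regression (Cohen et al., 2013; Fischer & Steinwart, 2020). That comparison needs $n\lambda^{d/2m}\gtrsim\log n$ and fails below this level, because the sample leaves empty cubes of volume about $\log n/n$. To pass this barrier we average over the holes, an idea used for Sobolev approximation by Krieg & Sonnleitner (2024).

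Achiam et al. (2019) and Yue et al. (2023) use tangent-kernel matrices to diagnose divergence. The diagnostic of Yue et al. is essentially our $\lambda_n^*$. Xiao et al. (2022) and Che et al. (2024) give convergence conditions for overparameterized TD on a fixed dataset, and Wang (2026) enforces stability through nonexpansive operators. Brellmann et al. (2024) study double descent of least-squares TD with random features. We know of no earlier determination of the critical weight decay for a fixed kernel under random on-policy sampling.

Sobolev kernel interpolation is inconsistent in fixed dimension (Rakhlin & Zhai, 2019; Buchholz, 2022), and close pairs of inputs can produce large spikes (Joshi et al., 2024). We show that bootstrapping turns such overfitting into divergence. Our second-moment bound for determinants adapts the method of Bordenave et al. (2022). The role of short cycles parallels the work of Coste (2023) on sparse matrices with independent entries.

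## 3 Preliminaries

***Sampling model.*** Fix a policy $\pi$, a discount factor $\gamma\in(0,1)$, and the state-action space $\Omega=[0,1]^d$. Let $P$ be the state-action transition operator, so that $Q^\pi=r+\gamma PQ^\pi$. The data are independent pairs $(x_i,y_i)$, $i\le n$, with $x_i\sim\sigma$ and $y_i\sim P(x_i,\cdot)$. We call $\mathbf x=(x_i)$ the design.

**Assumption 1.** The density of $\sigma$ is bounded above and away from zero.

**Assumption 2.** $P(x,dy)=p(x,y)\sigma(dy)$, where $p\le c^2$ and $c\gamma<1$.

These are the conditions that Zou et al. place on the sampling distribution and the transitions. The case $p\equiv1$ satisfies Assumption 2 for every $\gamma<1$.

***RKHS.*** Let $K$ be a bounded kernel with RKHS $\mathcal H$.

**Assumption 3.** $\mathcal H$ is the Sobolev space $H^m(\Omega)$ with an equivalent norm, for some real $m>d/2$.

This covers all Matérn kernels. The Laplace kernel has $m=(d+1)/2$, the smoothness of the ReLU neural tangent kernel. Constants $C$ may depend on $K$, $\gamma$ and the constants in the assumptions, but not on $n$ or $\lambda$. Vector norms are Euclidean, and matrix norms are spectral unless marked $F$ for Frobenius.

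***Kernel TD.*** Put $\mathbf K_{ij}=K(x_i,x_j)$, $\mathbf C_{ij}=K(y_i,x_j)$ and $\mathbf r_i=r(x_i)$. With step size $\eta>0$ and weight decay $\eta n\lambda$, the critic $f_t=K(\cdot,\mathbf x)\mathbf b_t$ follows
$$\mathbf b_{t+1}=\mathbf b_t-\eta\big[(\mathbf K-\gamma\mathbf C+n\lambda I)\mathbf b_t-\mathbf r\big].$$

**Definition 4.** The *critical ridge* is
$$\lambda_n^*=\max\{\operatorname{Re}z:\det(\mathbf K-\gamma\mathbf C+nzI)=0\}.$$

If $\lambda>\lambda_n^*$, then for small $\eta$ the critic converges geometrically to its fixed point $\hat Q$. If $\lambda<\lambda_n^*$, then for every $\eta>0$ the iterates grow geometrically from all initializations outside a proper affine subspace. We call these cases *stability* and *divergence*.

***Regression weights.*** For complex $z$ define the row vector
$$\ell^z(y)=K(y,\mathbf x)(\mathbf K+nzI)^{-1}.$$
Ridge regression with labels $u$ predicts $\ell^\lambda(y)u$. Its integrated variance under unit noise is
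$$v(\lambda)=\int\|\ell^\lambda(y)\|^2\,d\sigma(y).$$
Let $W^z$ have rows $\ell^z(y_i)$, and put $\bar W^z=\mathbb E[W^z\mid\mathbf x]$ and $D(z)=\det(I-\gamma W^z)$. Then
$$\mathbf K-\gamma\mathbf C+nzI=(I-\gamma W^z)(\mathbf K+nzI).$$
Stability is therefore decided by the zeros of $D$. Since $D(z)\to1$ at infinity, $D(\lambda)<0$ implies $\lambda_n^*>\lambda$.

## 4 Policy Evaluation with Small Weight Decay

We first note why the sampling scheme matters. Suppose the data form a trajectory whose last transition is treated as terminal, as in Lazaric et al. (2012). Then $\mathbf C=\mathbf S\mathbf K$ for a shift matrix with $\|\mathbf S\|\le1$. If $\mathbf K\succ0$, the matrix $\mathbf K-\gamma\mathbf C$ is similar to $\mathbf K^{1/2}(I-\gamma\mathbf S)\mathbf K^{1/2}$, whose symmetric part is positive definite. Hence $\lambda_n^*<0$.

With independent pairs, the critic instead bootstraps from points at which it was never trained.

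### 4.1 A Stability Criterion for General Kernels

**Theorem 5.** Let $K$ be any bounded kernel, let $p\le c^2$, and let $\lambda>0$. For every design with $\gamma\|\bar W^\lambda\|\le1-\delta$, where $\delta>0$,
$$\mathbb P(\lambda_n^*\ge\lambda\mid\mathbf x)\le \frac{C_0\,c^2\gamma^2}{\delta^4}\sum_{j\ge0}v(2^j\lambda),$$
where $C_0$ is an absolute constant.

Only the mean of $W^\lambda$ must be small in norm. The matrix $W^\lambda$ itself may have a large norm.

### 4.2 The Sharp Threshold for Sobolev Kernels

Let $M=n\lambda^{d/2m}$. Up to constants, this is the expected number of samples in a cube whose side is the smoothing length $\lambda^{1/2m}$.

**Theorem 6.** Suppose Assumptions 1–3 hold and $0<\lambda\le1$. Then
$$\mathbb P(\lambda_n^*\ge\lambda)\le C/M.$$
If moreover $Q^\pi\in\mathcal H$ and $M\to\infty$, then
$$\|\hat Q-Q^\pi\|_{L_2(\sigma)}^2=\mathcal O_p(\lambda+M^{-1})\,\|Q^\pi\|_{\mathcal H}^2.$$

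The choice $\lambda=n^{-2m/(2m+d)}$ gives the usual error rate $n^{-m/(2m+d)}$.

**Theorem 7.** Suppose Assumptions 1–3 hold, $m>(d+1)/2$, and $p\ge p_0>0$. Then for every $M<\infty$,
$$\liminf_{n\to\infty}\mathbb P\big(\lambda_n^*>(M/n)^{2m/d}\big)>0.$$

Two nearby inputs in an otherwise empty region make the regression extrapolate, so some weight $\ell_i(y)$ exceeds $1/\gamma$. A given transition lands where its own weight is this large with probability of order $1/n$. There are $n$ transitions, and one such loop can destabilize the iteration.

Combining the two theorems gives the threshold.

**Corollary 8.** Under the conditions of Theorem 7, kernel TD with a deterministic ridge $\lambda_n\in[0,1]$ is stable with probability tending to one if and only if $n^{2m/d}\lambda_n\to\infty$.

## 5 Divergence without Distribution Shift

The probability in Theorem 7 may be small. We now show that divergence can be the typical outcome. Consider the cubic spline kernel on $[0,1]$,
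$$K(x,y)=1+xy+\int_0^1(x-s)_+(y-s)_+\,ds,$$
for which $\|f\|_{\mathcal H}^2=f(0)^2+f'(0)^2+\int_0^1 (f'')^2$.

**Theorem 9.** Let all $x_i$ and $y_i$ be independent and uniform on $[0,1]$, and let $\gamma\in[3/4,1)$. For the cubic spline kernel there is $t_0>0$ such that
$$\mathbb P(\lambda_n^*>t_0n^{-4})\to1.$$

Together with Theorem 6, this shows that $\lambda_n^*$ has exact order $n^{-4}$ in probability. In this example $c=1$, the sampling distribution is stationary, and the chain mixes in one step.

The proof first finds a cycle of transitions along which the product of discounted regression weights exceeds one. The difficulty is that, at such a small ridge, we cannot bound the effect of the remaining data on this cycle. We show that the effect is negligible at a large ridge. If the iteration were stable, a normal-family argument would carry this conclusion down to the small ridge, giving a contradiction.

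## 6 Conclusions

With independent one-step samples, weight decay is needed for the stability of kernel TD. For Sobolev kernels with $m>(d+1)/2$, the necessary and sufficient amount is $\lambda\gg n^{-2m/d}$. For $m\le(d+1)/2$, which includes the Laplace kernel, we have proved only sufficiency. We have not determined the threshold for Gaussian kernels, and we do not claim that the constant $3/4$ is optimal.

## Appendix A. Proof of Theorem 5

We start with a moment bound for determinants.

**Lemma 10.** Let $Y$ be a complex square matrix with independent centered rows. Suppose $\mathbb E|Y_iu|^2\le u^*\Gamma u$ for all $i$ and $u$, and let $\tau=\operatorname{tr}\Gamma<1$.

(a) $\mathbb E|\det(I-Y)-1|^2\le\tau/(1-\tau)$.

(b) Suppose also that $\tau\le1/8$ and that the pairs $(Y_i,\xi_i)$ are independent and centered, with $\mathbb E|\xi_i|^2\le s^2$. Then every deterministic row vector $a$ satisfies
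$$\mathbb E|a\operatorname{adj}(I-Y)\xi|^2\le128\|a\|^2s^2.$$

*Proof.* (a) Expand $\det(I-Y)=\sum_S(-1)^{|S|}\det Y_{SS}$. Distinct terms are orthogonal, because some centered row enters one of them linearly and is absent from the other.

Replace the rows one at a time by independent Gaussian rows with covariance $\Gamma$. By linearity in each row, this does not decrease $\mathbb E|\det Y_{SS}|^2$. Hence
$$\mathbb E|\det Y_{SS}|^2\le|S|!\det\Gamma_{SS}\le|S|!\prod_{i\in S}\Gamma_{ii}.$$
The sum over $|S|=k$ is at most $\tau^k$.

(b) With an independent random sign $\varsigma$, put
$$Y^+=\begin{pmatrix}Y&\xi/(\sqrt8\,s)\\ \varsigma a/(2\|a\|)&0\end{pmatrix}.$$
Its row covariances are dominated by $\big(2\Gamma+a^*a/(4\|a\|^2)\big)\oplus\frac14$, which has trace at most $3/4$. The expansion in (a) gives $\mathbb E|\det(I-Y^+)|^2\le4$. Also,
$$\det(I-Y^+)=\det(I-Y)-\frac{\varsigma\,a\operatorname{adj}(I-Y)\xi}{\sqrt{32}\,\|a\|s},$$
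and the two terms are orthogonal. ∎

*Proof of Theorem 5.* Condition on the design. Let $\operatorname{Re}z\ge\lambda$ and $2^j\lambda\le|z|<2^{j+1}\lambda$, and let $|\zeta-z|\le\delta|z|/2$. Every $\mu\ge0$ satisfies
$$|\mu+\zeta|\ge(1-\delta/2)|\mu+z|\ge(1-\delta/2)\max\{\mu+\lambda,\ (\mu+2^j\lambda)/\sqrt2\}.$$
Applying this to the eigenvalues of $\mathbf K/n$ gives
$$\gamma\|\bar W^\zeta\|\le1-\delta/2,\qquad\int\|\ell^\zeta\|^2d\sigma\le8v(2^j\lambda).$$
Define
$$B=\gamma(I-\gamma\bar W^\zeta)^{-1},\qquad Y=(W^\zeta-\bar W^\zeta)B,\qquad\Gamma=c^2B^*\Big(\int(\ell^\zeta)^*\ell^\zeta\,d\sigma\Big)B.\tag{1}$$
Then $I-\gamma W^\zeta=(I-Y)(I-\gamma\bar W^\zeta)$. The rows of $Y$ are independent and centered. Their covariances are dominated by $\Gamma$, and
$$\operatorname{tr}\Gamma\le\tau_j:=32c^2\gamma^2\delta^{-2}v(2^j\lambda).$$

We may assume that all $\tau_j\le1/2$, since otherwise the claim is trivial. By Lemma 10(a), the holomorphic function $F(\zeta)=\det(I-Y)-1$ satisfies $\mathbb E|F(\zeta)|^2\le2\tau_j$. The mean value inequality gives
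$$\mathbb E\sup_{|\zeta-z|\le\delta|z|/4}|F(\zeta)|^2\le8\tau_j.$$
For each $j$, the region of $z$ under consideration is covered by $\mathcal O(\delta^{-2})$ such discs. A zero of $D$ requires $F=-1$. Markov's inequality and a union bound complete the proof. ∎

## Appendix B. Proof of Theorem 6

Put $\|f\|_{n,\lambda}^2=n^{-1}\sum_if(x_i)^2+\lambda\|f\|_{\mathcal H}^2$. Diagonalizing $\mathbf K$ gives the standard bounds
$$\|\ell^\lambda u\|_{n,\lambda}\le\|u\|/\sqrt n,\qquad\|\ell^\lambda f(\mathbf x)-f\|_{n,\lambda}\le\sqrt\lambda\,\|f\|_{\mathcal H}.\tag{2}$$
Set $\delta=(1-c\gamma)/2$, and fix $\epsilon\in(0,1)$ with $\gamma(c\sqrt{1+\epsilon}+2c^2\epsilon)\le1-\delta$.

**Lemma 11.** Let $\lambda\le1$ and $M\ge1$. There is a function $\Theta\ge0$ of the design with $\mathbb E\Theta\le Ce^{-M/C}$ such that, whenever $\Theta\le\epsilon$, all $f\in\mathcal H$ satisfy
$$\gamma\|Pf\|_\infty\le(1-\delta)\|f\|_{n,\lambda},\qquad\|f\|^2_{L_2(\sigma)}\le2\|f\|_{n,\lambda}^2+\Theta\|f\|_\infty^2,\tag{3}$$
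and moreover
$$\gamma\|\bar W^\lambda\|_F\le1-\delta,\qquad v(\lambda)\le C/M.\tag{4}$$
If $M$ is fixed and sufficiently large, then with probability tending to one, $\Theta\le\epsilon$ and $\sup_y\|\ell^\lambda(y)\|\le(\log n)^C$.

*Proof.* Let $\hat\sigma$ be the empirical measure of the design. Call a cube $R$ of side $h$ *good* if
$$\Big|\int_Rg^2\,d(\hat\sigma-\sigma)\Big|\le\frac\epsilon4\int_Rg^2\,d\sigma$$
for all polynomials $g$ of degree less than $m$. Bernstein's inequality, applied to the finitely many entries of a Gram matrix, shows that $R$ is bad with probability at most $Ce^{-nh^d/C}$.

Let $|f|_{m,R}$ be the Sobolev–Slobodeckij seminorm on $R$. By the Bramble–Hilbert lemma (Dupont & Scott, 1980) and Sobolev embedding, some polynomial $g$ of degree less than $m$ satisfies $\sup_R|f-g|\le Ch^{m-d/2}|f|_{m,R}$. On a good cube, therefore,
$$\int_Rf^2d\sigma\le(1+\epsilon)\int_Rf^2d\hat\sigma+Ch^{2m}|f|_{m,R}^2,$$
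and $h^d\sup_Rf^2$ is at most a constant times the right side. Over disjoint cubes we have $\sum_R|f|^2_{m,R}\le C\|f\|_{\mathcal H}^2$.

Consider the dyadic partitions with sides $h_j=2^jh_0\le1$, where $h_0\asymp\lambda^{1/2m}$ has a sufficiently small implied constant. Let $\beta_j$ be the $\sigma$-measure of the bad cubes at level $j$, and put
$$\Theta=\sum_j4^{m(j+1)}\beta_j^{1/2}.$$
Since $\mathbb E\beta_j\le C\exp(-2^{jd}M/C)$, the bound on $\mathbb E\Theta$ follows.

If $\Theta<1$, then $\Omega$ itself is good. Let $J(y)$ be the first level at which the cube containing $y$ is good. Then $\sigma(J=j)\le\beta_{j-1}$ for $j\ge1$, and
$$\int_{J=j}f^2d\sigma\le(1+\epsilon)4^{mj}\|f\|_{n,\lambda}^2,\qquad f(y)^2\le Ch_0^{-d}4^{mJ(y)}\|f\|_{n,\lambda}^2.\tag{5}$$
Split $\Omega$ according to $J$, and use $p\le c^2$ and $\int p(x,\cdot)^2d\sigma\le c^2$. Cauchy–Schwarz gives
$$|Pf(x)|\le(c\sqrt{1+\epsilon}+2c^2\Theta)\|f\|_{n,\lambda}.$$
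Together with $\sigma(J\ge1)\le\Theta$, this proves (3).

By (2) and (3), every row of $\gamma\bar W^\lambda$ has norm at most $(1-\delta)/\sqrt n$. By (2) and (5), $\|\ell^\lambda(y)\|^2\le C4^{mJ(y)}/M$. Since $\int4^{mJ}d\sigma\le1+\Theta$, we obtain (4).

Now fix $M$. Moving one point changes $\beta_j$ by $\mathcal O(2^{jd}/n)$, so the Efron–Stein inequality gives $\operatorname{Var}\beta_j\to0$ for each $j$. Dominated convergence in the sum over $j$ yields $\Theta\le Ce^{-M/C}+o_p(1)$. Finally, with probability tending to one, all dyadic cubes of volume at least $C\log n/n$ are good. On that event $2^{dJ}\le C\log n$ everywhere. ∎

*Proof of Theorem 6.* We may assume $M\ge1$. Apply Lemma 11 to every ridge $2^j\lambda\le1$. For $s>1$, (2) gives $v(s)\le C/(ns)$. Outside an event of probability $Ce^{-M/C}$, we thus have (4) and
$$v(2^j\lambda)\le C2^{-jd/2m}/M\quad\text{for all }j.$$
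Theorem 5 gives the first claim.

For the second claim, work on $\{\Theta\le\epsilon\}$ and write $\ell=\ell^\lambda$ and $Q=Q^\pi$. By (2) and (3), the map $f\mapsto\ell\big(\mathbf r+\gamma Pf(\mathbf x)\big)$ is a $(1-\delta)$-contraction in $\|\cdot\|_{n,\lambda}$. It moves $Q$ by at most $\sqrt\lambda\|Q\|_{\mathcal H}$. Its fixed point $\bar Q$ therefore satisfies $\|\bar Q-Q\|_{n,\lambda}\le\sqrt\lambda\|Q\|_{\mathcal H}/\delta$. Consequently $\|\bar Q\|_\infty\le C\|Q\|_{\mathcal H}$, and (3) gives
$$\|\bar Q-Q\|^2_{L_2(\sigma)}\le C(\lambda+\Theta)\|Q\|^2_{\mathcal H}.$$

Put $\xi_i=\bar Q(y_i)-P\bar Q(x_i)$. Since $\hat Q=\ell\big(\mathbf r+\gamma\hat Q(\mathbf y)\big)$, in the notation of (1) we have
$$\hat Q-\bar Q=\ell B(I-Y)^{-1}\xi.$$
Apply Lemma 10(b) with $a=\ell(y)B$ and integrate over $y$. For large $M$,
$$\mathbb E\big[\det(I-Y)^2\,\|\hat Q-\bar Q\|^2_{L_2(\sigma)}\ \big|\ \mathbf x\big]\le C\|Q\|^2_{\mathcal H}/M.$$
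Finally, $\det(I-Y)\to1$ in probability by Lemma 10(a), and $\Theta=\mathcal O_p(1/M)$. ∎

## Appendix C. Proof of Theorem 7

By monotonicity it suffices to treat large fixed $M$. Put $\lambda=(M/n)^{2m/d}$ and omit the superscript $\lambda$. We first separate a few transitions from the rest of the data.

**Lemma 12.** Suppose Assumptions 1–3 hold. Fix $k$ and a sufficiently large $M$. With probability tending to one, the design admits a set of $\mathcal O(\sqrt n)$ exceptional indices with the following property.

For each set $S$ of $k$ non-exceptional indices there are a variable $Z$ and an event $\mathcal D$, both determined by $\mathbf x$ and $(y_i)_{i\notin S}$, such that $Z>0$ on $\mathcal D$, $\mathbb P(\mathcal D^c\mid\mathbf x)\le C/M$, and
$$\mathbb E\Big[\mathbf 1_{\mathcal D}\min\big\{1,\,|D(\lambda)/Z-\det(I-\gamma W_{SS})|\big\}\ \Big|\ \mathbf x,\mathbf y_S\Big]\to0.$$
The convergence is uniform in these designs, in $S$ and in $\mathbf y_S$.

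*Proof.* Take a design satisfying the last assertion of Lemma 11, and use (1) with $\zeta=\lambda$. Then $\operatorname{tr}\Gamma\le C/M\le1/8$ and $\|\bar WB\|_F\le C$. Call $j$ exceptional if
$$\Gamma_{jj}+\|\bar WBe_j\|^2>n^{-1/2}.$$
There are $\mathcal O(\sqrt n)$ such indices. Since $Y-\gamma W=(\gamma W-I)\bar WB$, the entries of $Y_{SS}-\gamma W_{SS}$ are at most $n^{-1/4}(\log n)^C$.

Put $Y'=Y_{S^cS^c}$, $Z=\det(I-\gamma\bar W)\det(I-Y')$ and $\mathcal D=\{\det(I-Y')\ge1/2\}$. Lemma 10(a) bounds the probability of $\mathcal D^c$. On $\mathcal D$, the Schur complement formula gives
$$D(\lambda)/Z=\det\big(I-Y_{SS}-Y_{SS^c}(I-Y')^{-1}Y_{S^cS}\big).$$
By Lemma 10(b), each entry of the last product, restricted to $\mathcal D$, has conditional mean square at most $n^{-1/2}(\log n)^C$. The entries of $W_{SS}$ are at most $(\log n)^C$ and $k$ is fixed, so the claim follows. ∎

The next lemma is where the condition $m>(d+1)/2$ enters.

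**Lemma 13.** Let $\kappa$ be a strictly positive definite kernel on a segment. Suppose that for some $\beta>1/2$,
$$\kappa(s,s)+\kappa(s',s')-2\kappa(s,s')\le C|s-s'|^{2\beta}.\tag{6}$$
Let $w(s',s;y)$ be the weight of the node $s'$ at the point $y$, in kernel interpolation from $\{s,s'\}$. Then $w$ is unbounded above.

*Proof.* Shrink the segment so that $\kappa$ is bounded above and away from zero. Suppose $w$ is bounded above. The identity
$$w(s',s;y)\kappa(s',s)+w(s,s';y)\kappa(s,s)=\kappa(y,s)$$
shows that $w$ is also bounded below. Now
$$w(s',s;y)=\frac{\kappa(s,s)\kappa(y,s')-\kappa(s,s')\kappa(y,s)}{\kappa(s,s)\kappa(s',s')-\kappa(s,s')^2},$$
and by (6) the denominator is $\mathcal O(|s-s'|^{2\beta})$. Hence
$$\frac{\kappa(y,s')}{\kappa(y,s)}=\frac{\kappa(s,s')}{\kappa(s,s)}+\mathcal O(|s-s'|^{2\beta}).$$
For $y\neq y'$, the function $\log[\kappa(y,\cdot)/\kappa(y',\cdot)]$ is thus Hölder of order $2\beta>1$, so it is constant. This contradicts strict positive definiteness. ∎

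**Lemma 14.** Under the conditions of Theorem 7, there are $a,q>0$ such that for large $n$,
$$\mathbb P\big(\sigma\{y:\gamma\ell_1(y)\ge2\}\ge a/n\big)\ge q.$$

*Proof.* Put $\nu=m-d/2$, fix $\beta\in(1/2,\min\{1,\nu\})$, and let $O=(1/4,3/4)^d$. Fix finitely many small disjoint boxes in $[0,1]^d\setminus O$ such that the values at any one point from each box uniformly control every polynomial of degree less than $m$.

Pack $\Omega$ with cubes $R=x_R+h[0,1]^d$, where $h=L\lambda^{1/2m}$. The constant $L$ is chosen below and satisfies $n\lambda h^{-2\nu}=ML^{-2\nu}\le1$. Call $R$ *hollow* if $x_3,\dots,x_n$ avoid $x_R+hO$ and meet each rescaled box. Since $nh^d=ML^d$ is constant, each cube is hollow with probability bounded below.

Let $K_*$ be the reproducing kernel for the norm
$$\|f\|_*^2=\|f\|_{\mathcal H}^2+(n\lambda)^{-1}\sum_{j\ge3}f(x_j)^2.$$
The function $\ell_1$ minimizes $(f(x_1)-1)^2+f(x_2)^2+n\lambda\|f\|_*^2$. When $x_1,x_2\in R$, it is therefore, in the coordinates of $R$, a two-point regression weight with ridge $ML^{-2\nu}$ and kernel
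$$\kappa(s,s')=h^{-2\nu}K_*(x_R+hs,\,x_R+hs').$$

Suppose $R$ is hollow. The Bramble–Hilbert lemma, Sobolev embedding and the points in the boxes give
$$\|f(x_R+h\,\cdot)\|_{C^\beta}\le Ch^\nu\|f\|_*.$$
By duality, $\kappa$ is bounded and satisfies (6). Also, every $g\in C_c^\infty(O)$ satisfies
$$\|g((\cdot-x_R)/h)\|_*\le Ch^{-\nu}\|g\|_{H^m}.$$
Hence $\kappa\succeq\kappa_0/C$, where $\kappa_0$ is the reproducing kernel of the closure of $C_c^\infty(O)$ in $H^m(\mathbb R^d)$. The kernel $\kappa_0$ is strictly positive definite on $O$.

None of these constants depends on $L$ or $n$. By Arzelà–Ascoli, the kernels obeying these three bounds form a compact family. For each of them, Lemma 13 gives $s_1,s_2,y\in O$ at which the interpolation weight of $s_1$ exceeds $3/\gamma$. By continuity and compactness there is a single $\epsilon_0>0$ with the following property. Each kernel in the family admits three balls in $O$ of radius $\epsilon_0$, one for each of $s_1,s_2,y$, on which the weight is at least $2/\gamma$ for all ridges in $[0,\epsilon_0]$. Choose $L$ with $ML^{-2\nu}\le\epsilon_0$.

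Consider the event that $x_1$ and $x_2$ fall in the first two balls of some hollow cube. Its probability is at least a constant times $h^{-d}h^{2d}\asymp1/n$. On it, $\gamma\ell_1\ge2$ throughout the third ball, whose measure is of order $1/n$. Replacing the index $2$ by $j=2,\dots,n$ gives $n-1$ disjoint events of equal probability. ∎

*Proof of Theorem 7.* Put $A_i=\{y:\gamma\ell_i(y)\ge2\}$. By Lemma 14 and exchangeability, with probability at least $q/2$ there are at least $qn/2$ indices with $\sigma(A_i)\ge a/n$. Condition on such a design that also satisfies Lemma 12 with $k=1$.

Let $N$ count the non-exceptional indices $i$ with $y_i\in A_i$. For large $n$ we have $\mathbb EN\ge p_0aq/4$. Independence gives $\mathbb EN^2\le\mathbb EN+(\mathbb EN)^2$.

If $y_i\in A_i$, then $1-\gamma W_{ii}\le-1$. By Lemma 12, $D(\lambda)<0$ then has conditional probability at least $1/2$. Thus $\mathbb E[N\mathbf 1\{D(\lambda)<0\}]\ge\mathbb EN/2$, and Cauchy–Schwarz gives
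$$\mathbb P(D(\lambda)<0\mid\mathbf x)\ge\frac{\mathbb EN}{4(1+\mathbb EN)}.$$
This is bounded away from zero. ∎

## Appendix D. Proof of Theorem 9

Since the $y_i$ are independent of the design, we may sort the $x_i$. Let $\Delta_i=[x_i,x_{i+1}]$ have length $h_i$. Given $T>1$, call $(i,j)$ a *link* if
$$|i-j|\le T,\qquad nh_i,\ nh_{j-1},\ nh_j\in[1/T,T],\qquad\sup_{y\in\Delta_i}\|\ell^0(y)\|\le T.$$
Given $t_0>0$, an *amplifying $k$-cycle* consists of distinct indices $j_1,\dots,j_k$, with $j_0:=j_k$, and links $(i_a,j_a)$ such that
$$y_{j_{a-1}}\in\Delta_{i_a}\ \text{ for all }a,\qquad\prod_{a=1}^k\gamma\,\ell_{j_a}^{2t_0/n^4}(y_{j_{a-1}})\ge2.$$

### D.1 Existence of Amplifying Cycles

**Lemma 15.** If $\gamma\ge3/4$, there are $T$ and $t_0$ such that
$$\lim_{k\to\infty}\liminf_{n\to\infty}\mathbb P(\text{an amplifying }k\text{-cycle exists})=1.$$

*Proof.* **Step 1: the local limit.** The interpolant $f$ of values $(e_l)$ is a cubic spline. At interior nodes its slopes satisfy (de Boor, 2001)
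$$\alpha_ls_{l-1}+2s_l+(1-\alpha_l)s_{l+1}=3\alpha_l\frac{e_l-e_{l-1}}{h_{l-1}}+3(1-\alpha_l)\frac{e_{l+1}-e_l}{h_l},\tag{7}$$
where $\alpha_l=h_l/(h_{l-1}+h_l)$. The matrix on the left is $2I$ plus a nearest-neighbor stochastic matrix. Its Neumann series shows that influence decays by a factor $2$ per node.

Consider (7) on $\mathbb Z$ with independent standard exponential gaps, and let $\ell_j$ be the resulting weights. For $y\in\Delta_0$ we have $\sum_j\ell_j(y)=1$ and
$$|\ell_j(y)|\le C2^{-|j|}(1+h_0/h_{j-1}+h_0/h_j).\tag{8}$$
Let $\mathbb E_*$ denote expectation when $h_0$ is size-biased and $y=x_0+uh_0$, with $u$ uniform on $[0,1]$. Define a measure on $\mathbb R\setminus\{0\}$ by
$$\mu(A)=\mathbb E_*\#\{j:\ell_j(y)\in A\}.$$
Define $\mu_T$ in the same way, but count only links $(0,j)$ with $|\ell_j(y)|>1/T$, reading $h_l$ for $nh_l$. Then $\mu_T\uparrow\mu$ as $T\to\infty$.

In the finite sample, let $A_j$ be the set of $y$ in gaps linked to $j$ with $|\ell^0_j(y)|>1/T$. Let $\mu_{n,T}$ be the sum over $j$ of the images under $\ell^0_j$ of Lebesgue measure on $A_j$.

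Uniform spacings are normalized exponentials, and (7) is scale invariant. With probability tending to one, all gaps exceed $n^{-3}$, and the end slopes of every $\ell^0_j$ are then at most $n^5$. At index distance more than $\log^2n$ from the ends, the finite and infinite weights therefore differ by less than any power of $1/n$. By the ergodic theorem, $\mu_{n,T}\to\mu_T$ weakly in probability, for all but countably many $T$.

**Step 2: the size of the weights.** Let $f=2(\ell_0+\ell_1)-1$. It interpolates values in $\{\pm1\}$, so $\sum_j|\ell_j|\ge f$. On $\Delta_0$,
$$f(y)=1+h_0s_0\,u(1-u)^2-h_0s_1\,u^2(1-u).$$
The data consist of an upward step across $\Delta_{-1}$ and a downward step across $\Delta_1$. By linearity we treat them separately.

Consider the upward step. For $\alpha\in[0,1]$, the map $\rho\mapsto\alpha/(2-(1-\alpha)\rho)$ preserves $[0,1/2]$. Eliminating the two tails of (7) therefore gives
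$$s_1=-\rho s_0,\qquad s_{-1}=\rho'(6/h_{-1}-s_0),\qquad\rho,\rho'\in[0,1/2].$$
The equation at $l=0$ then gives
$$s_0=\frac{6\alpha_0(1-\rho')/h_{-1}}{2-\alpha_0\rho'-(1-\alpha_0)\rho}\ge\frac{3\alpha_0}{2h_{-1}},\qquad s_1\le0.$$
The downward step is symmetric. With $X_\pm=h_0^2/\big(h_{\pm1}(h_0+h_{\pm1})\big)$, we obtain
$$\sum_j|\ell_j(y)|\ge1+\tfrac32u(1-u)\big[(1-u)X_-+uX_+\big].\tag{9}$$

Under $\mathbb E_*$, each $X_\pm$ has the law of $V^2/(1-V)$ with $V\sim\mathrm{Beta}(2,1)$. Thus $\mathbb E_*\log X_\pm=1/2$ and $\mathbb E_*X_\pm=\infty$. Also $\mathbb E_*\log[u(1-u)]=-2$. Concavity of the logarithm and convexity of $s\mapsto\log(1+e^s)$ give
$$\mathbb E_*\log\sum_j|\ell_j(y)|\ge\log\big(1+\tfrac32e^{-3/2}\big)>\log\tfrac43.$$
For $0<\theta\le1$ and $\gamma\ge3/4$, Jensen's inequality now yields
$$\int|\gamma w|^\theta d\mu\ge\mathbb E_*\Big(\gamma\sum_j|\ell_j(y)|\Big)^\theta>1.$$
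Since $\sum_j\ell_j=1<\sum_j|\ell_j|$, weights of both signs occur almost surely. So the integral also exceeds $1$ at $\theta=0$.

Finally, (8) gives $\int|w|^{1/2}d\mu<\infty$, while (9) gives $\int|w|\,d\mu=\infty$. Hence $\int|w|\log|\gamma w|\,d\mu=+\infty$.

**Step 3: products of weights.** Put $\varphi_T(\theta)=\int|\gamma w|^\theta d\mu_T$. By Step 2, monotone convergence and compactness of $[0,1]$, we can fix $T$ such that $\varphi_T>1$ on $[0,1]$, $\varphi_T'(1)>0$, and $\mu_T$ charges both half-lines. By log-convexity, some $b>0$ satisfies
$$\inf_{\theta\ge0}\big(\log\varphi_T(\theta)-b\theta\big)>0.$$
By Cramér's theorem (Dembo & Zeitouni, 1998, Section 2.2), this infimum is the exponential growth rate of $\mu_T^{\otimes k}\{\prod_a|\gamma w_a|\ge e^{bk}\}$. Using one factor to correct the sign, we find that
$$m_k:=\mu_T^{\otimes k}\Big\{\prod_a\gamma w_a>e^{bk/2}\Big\}$$
also grows exponentially in $k$.

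For a link $(i,j)$, interpolating the $j$-th unit vector by a bump function shows that $(\mathbf K^{-1})_{jj}\le C(Tn)^3$. Thus, for real $z=t/n^4>0$ and $y\in\Delta_i$,
$$|\ell_j^0(y)-\ell_j^z(y)|\le\|\ell^0(y)\|\sqrt{nz(\mathbf K^{-1})_{jj}}\le CT^{5/2}\sqrt t.$$
We can therefore fix $t_0$, independently of $k$, such that $\ell_j^{2t_0/n^4}/\ell_j^0\ge e^{-b/4}$ on every $A_j$.

**Step 4: counting.** Let $N'$ count the tuples of distinct indices with $y_{j_{a-1}}\in A_{j_a}$ for all $a$ and
$$\prod_a\gamma\ell^0_{j_a}(y_{j_{a-1}})>e^{bk/2}.$$
For large $k$, each such tuple gives an amplifying cycle. Since $|A_j|=\mathcal O(1/n)$, repeated indices contribute $\mathcal O(1/n)$ to $\mu_{n,T}^{\otimes k}$. Hence $\mathbb E[N'\mid\mathbf x]\ge m_k-o_p(1)$.

Given the design, disjoint tuples are independent, and each tuple has $k$ rotations. Suppose two different cycles overlap and have $l$ vertices in total. Some vertex then has two distinct successors, and their indices must differ by at most $2T$. There are $\mathcal O(n^{l-1})$ such pairs of cycles, each of probability $\mathcal O(n^{-l})$. Therefore
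$$\operatorname{Var}(N'\mid\mathbf x)\le k\,\mathbb E[N'\mid\mathbf x]+\mathcal O(1/n).$$
Chebyshev's inequality gives $\limsup_n\mathbb P(N'=0)\le k/m_k$, which tends to zero. ∎

### D.2 A Normal-Family Argument

The next lemma is deterministic. It is an elementary relative of the normality of holomorphic curves that omit many hyperplanes (Green, 1977).

**Lemma 16.** Fix $k,T,C_1,t_0,\epsilon>0$ and $t_1>2t_0$. There is $\epsilon'>0$ for which the following situation is impossible.

The functions $G(t,u)$ and $q_a(t,u_a)$, $a\le k$, are holomorphic in $\operatorname{Re}t>t_0$ and real for real $t$. They are polynomials of degree at most three in each coordinate of $u\in[0,1]^k$. With $H=1-\prod_a\gamma q_a$, they satisfy:

1. $|q_a|\le T$, and for real $t$, $\min_uq_1^2\le C_1t\,(\max_uq_1-\min_uq_1)$.
2. For all $u$ in a set $U$ of measure at least $\epsilon$, the function $G(\cdot,u)$ has no zeros and is positive for real $t$, and $H(2t_0,u)\le-1$.
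3. For all $t$ in a subset of $[t_1,2t_1]$ of measure at least $t_1/2$, some $Z(t)>0$ satisfies $\int\min\{1,|G/Z-H|\}\,du\le\epsilon'$.

*Proof.* Suppose there is a sequence of examples with $\epsilon'\to0$. The multivariate Remez inequality (Brudnyi & Ganzburg, 1973) states that every nonzero polynomial $g$ of degree at most $3k$ on $[0,1]^k$ satisfies
$$\big|\{|g|\le s\|g\|_\infty\}\big|\le C_ks^{1/(3k)}.$$
It follows that $\int\log(\|g\|_\infty/|g|)\le C_k'$. It also follows that, for such polynomials, convergence to zero in measure implies uniform convergence.

For $u\in U$, take the branch of $\log G(\cdot,u)$ that is real on the real axis, and put
$$\tilde G(t,u)=G(t,u)\exp\Big(-\frac1{|U|}\int_U\log G(t,u')\,du'\Big).$$
The integral is holomorphic in $t$, because the Remez and Borel–Carathéodory inequalities give a locally uniform integrable bound. By construction $\int_U\log|\tilde G(t,u)|\,du=0$ for every $t$. The Remez inequality then gives $|\tilde G|\le e^{C_k'/\epsilon}$ everywhere.

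Choose $u^*\in U$ with $\tilde G(2t_0,u^*)\ge1$. By Montel's theorem, pass to a subsequence along which $\tilde G$, the $q_a$ and $u^*$ converge, and keep the same names for the limits. By Hurwitz's theorem, $\tilde G(\cdot,u^*)$ has no zeros.

The values $t$ that satisfy condition 3 infinitely often form a set of positive measure. At each of them, $H(t,u^*)\ge0$ and
$$\tilde G(t,u^*)H(t,u)=\tilde G(t,u)H(t,u^*)\quad\text{for all }u.\tag{10}$$
By the identity theorem, (10) holds on the whole half-plane.

Since $H(2t_0,u^*)\le-1$, there is a real $t>t_0$ with $H(t,u^*)=0$. At this $t$, (10) forces $H(t,\cdot)\equiv0$. Then $q_1(t,\cdot)$ is a nonzero constant, which contradicts condition 1. ∎

### D.3 Completion of the Proof

Take $T$ and $t_0$ from Lemma 15, and fix $k\ge2$. Let $N$ count the amplifying $k$-cycles, and put $\mathcal E=\{\lambda_n^*\le t_0n^{-4}\}$. Since
$$\mathbb P(\mathcal E)\le\mathbb P(N=0)+\mathbb E[N\mathbf 1_{\mathcal E}],$$
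it suffices by Lemma 15 to prove that $\mathbb E[N\mathbf 1_{\mathcal E}]\to0$.

Select distinct $j_1,\dots,j_k$ and integer offsets $i_a-j_a\in[-T,T]$ uniformly at random. Call the selection *admissible* if every $(i_a,j_a)$ is a link. In that case, keep the other data fixed, place $y_{j_{a-1}}$ at $x_{i_a}+u_ah_{i_a}$, and define
$$G(t,u)=D(t/n^4),\qquad q_a(t,u_a)=\ell^{t/n^4}_{j_a}(x_{i_a}+u_ah_{i_a}).$$
These are polynomials of degree at most three in each $u_a$. Let $U$ be the set of $u$ for which the selection is an amplifying cycle and $\mathcal E$ holds. Put $U=\emptyset$ for an inadmissible selection.

There are $\mathcal O(n^k)$ selections, and each admissible box of positions has volume at most $(T/n)^k$. Hence $\mathbb E[N\mathbf 1_{\mathcal E}]\le C_{k,T}\,\mathbb E|U|$. We check the conditions of Lemma 16 for an admissible selection with $|U|\ge\epsilon$.

*Condition 1.* For $\operatorname{Re}z\ge0$ we have $\|\ell^z(y)\|\le\|\ell^0(y)\|$, so $|q_a|\le T$.

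For real $z>0$, the function $f=\ell_j^z$ is a smoothing spline. Its third derivative jumps by $-f(x_l)/(nz)$ at each $x_l\ne x_j$. If $y>x_j$ lies inside a gap, integration by parts gives
$$\sum_{x_l>y}f(x_l)^2+nz\int_y^1(f'')^2=nz\,(f'''f-f''f')(y).$$
If $y<x_j$, the boundary conditions $f''(0)=f'(0)$ and $f'''(0)=-f(0)$ similarly give
$$\sum_{x_l<y}f(x_l)^2\le nz\,(f''f'-f'''f)(y).$$
On a linked gap, $nz/h_i^3\le tT^3$. The derivatives of a cubic on $[0,1]$ are bounded by a constant times its oscillation. So at one endpoint, $q_1^2\le CT^4t\,(\max q_1-\min q_1)$, as required.

*Condition 2.* This follows from the definitions of $U$ and $\mathcal E$, together with $D(\infty)=1$.

*Condition 3.* Let $t_1$ be large, fix $t\in[t_1,2t_1]$, and put $S=\{j_1,\dots,j_k\}$. For $a'\neq a$, the index $j_{a'}$ is uniform among $n-1$ values given $(i_a,j_a)$. On admissible selections, each entry of $W_{SS}$ off the cycle therefore has mean square at most $T^2/(n-1)$. It follows that $\det(I-\gamma W_{SS})-H\to0$ in probability, with $u$ uniform.

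Now apply Lemma 12 with $M=t^{1/4}$. The set $S$ avoids the exceptional indices with probability tending to one. For any $\epsilon'>0$, the probability that the selection is admissible and the inequality in condition 3 fails at $t$ is thus at most $Ct_1^{-1/4}+o(1)$. By Fubini's theorem and Markov's inequality, the selection is admissible and violates condition 3 with probability at most $2Ct_1^{-1/4}+o(1)$.

Lemma 16 now gives
$$\limsup_{n\to\infty}\mathbb P(|U|\ge\epsilon)\le2Ct_1^{-1/4}.$$
Since $t_1$ can be arbitrarily large and $\epsilon$ arbitrarily small, $\mathbb E|U|\to0$. This proves Theorem 9. ∎
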